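# Event-Triggered Stabilization of $N$ Interconnected Agents under Denial of Service: A Sharp $T^N$ Broadcast Bound for Linear Time-Invariant Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent event-triggered protocol stabilizes interconnected multiagent systems whose control layer is under denial of service. Its threshold combines a local relative term with a term that decays exponentially with the clock. An attack can slow the state but not the clock, and we ask how many broadcasts it can force. The usual inter-event estimate allows exponentially many. We prove that $N$ agents make $O(T^N)$ broadcasts up to time $T$, under any attack, if the couplings are linear and time-invariant. The bound also holds along bounded trajectories for analytic couplings driven by a bounded analytic exosystem. For every $N\ge2$ it is attained by a linear network and an attack that satisfy the protocol's dissipation inequality and resilience condition, although the same network makes $O(T)$ broadcasts when not attacked. The gains of that network are not Riccati gains. With Riccati gains and two scalar agents, we obtain order $T^2$ for a sinusoidal coupling, and exponential growth for a time-varying coupling with any prescribed finite number of bounded derivatives.

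## Introduction

Event-triggered strategies (ETSs) are meant to save communication in multiagent systems (MASs). A denial of service (DoS) attack can therefore harm a MAS without destabilizing it, by making the agents broadcast too often. We study this effect for the two-layer protocol analyzed in the following publication:

- *Rezaei V., "Event-Triggered Distributed Stabilization of Interconnected Multiagent Systems with Abnormal Agent and Control Layers: Theoretical Analysis," arXiv, Sep 2021* [1].

The resilience condition of [1] has an unusual feature: it bounds the attack intensity from below as well as from above. The lower bound says exactly that the decay rate guaranteed under attack is slower than that of the clock term in the threshold. The inter-event bound of [1], however, uses the attack-free rate. This leaves open the communication cost of the attacks that the condition covers.

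Exponentially decaying thresholds were used in [2], where they too must decay more slowly than the closed loop. Local thresholds with a relative and an absolute term appear in [3], and their event separation is studied in [4]. Without the absolute term, events can accumulate when a local state approaches zero. This difficulty is avoided in [5]–[7] by changing the triggering rule. For the unchanged rule, the best general estimate we know comes from the inter-event time. It allows $O(1+\|x\|/\epsilon)$ broadcasts per unit time, where $\epsilon$ is the absolute term.

For linear time-invariant couplings, and for analytic couplings along bounded trajectories (Assumption 1), we replace $\|x\|/\epsilon$ by the $(N-1)$th power of its logarithm. We also show that this power cannot be lowered. A local state that passes near zero causes a geometric cascade of broadcasts, and each broadcast of a cascade can start a cascade in another agent. Such nesting can reach depth $N-1$, and no further.

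The upper bound borrows three ideas: Pólya's factorization of differential operators [8], the comparison of a curve with its velocity due to Khovanskii and Yakovenko [9], and ascending chains of ideals of Lie derivatives, as in [10].

## Overview and Theoretical Analysis

The agent layer and the control layer are those of [1]:
$$
\dot x_i=A_ix_i+B_{u_i}u_i+B_{f_i}f_i(z_i,t),\qquad z_i=C_{z_i}\sum_{j\in\mathcal N_i^a}a^a_{ij}x_j,\qquad u=(\mathcal H_c\otimes I_{n_u})\hat v. \tag{1}
$$
Here $\mathcal H_c\succ0$ is a graph Laplacian plus a nonnegative diagonal matrix. The buffer $\hat v_i$ holds the last successfully broadcast value of $v_i=K_ix_i$, and $\hat v_i(0)=v_i(0)$.

Put $e_{vi}=\hat v_i-v_i$ and $\epsilon(t)=e^{-\sigma t/2}$. A *monitoring* agent attempts a broadcast as soon as
$$
\|e_{vi}\|\ge\sqrt{\kappa_{1i}\epsilon^2+\kappa_{2i}\|x_i\|^2}. \tag{2}
$$
We call the right side its *threshold*. An attempt fails if it falls in one of the DoS intervals $H_n$. We interpret the attack detection of [1] as follows. After a failure the agent is *waiting*: it retries every $t_{dos}$ time units until it succeeds, and then it resumes monitoring. The constants $\sigma,t_{dos},\kappa_{1i},\kappa_{2i}$ are positive, so attempts do not accumulate in finite time while the state is bounded.

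Let $n(\tau,t)$ be the number of attacks that start in $[\tau,t]$, and let $\Xi(\tau,t)$ be the attacked part of $[\tau,t]$. The following features, used in [1], are due to De Persis and Tesi [11].

**Feature 1** (DoS frequency). $n(\tau,t)\le\pi_f+(t-\tau)/\tau_f$ for all $t\ge\tau\ge0$. ◀

**Feature 2** (DoS duration). $|\Xi(\tau,t)|\le\pi_d+(t-\tau)/\tau_d$ for all $t\ge\tau\ge0$. ◀

With $\mu_{c1}=\lambda_{min}(\mathcal H_c)$, the design of [1] uses the *Riccati gains*
$$
K_i=-\mu_{c1}W_{vi}^{-1}B_{u_i}^TP_i,\qquad A_i^TP_i+P_iA_i+W_{xi}-\mu_{c1}^2P_iB_{u_i}W_{vi}^{-1}B_{u_i}^TP_i=0. \tag{3}
$$
Their role in the convergence proof is to provide, for $\bar V=x^T\bar Px$ and $\kappa_2=\max_i\kappa_{2i}$, the dissipation inequality
$$
\dot{\bar V}\le-x^T\Big(\bar Q_v+\frac{\kappa_2}{a_e}I\Big)x+\frac1{a_e}\|e_v\|^2, \tag{4}
$$
where $\bar P\succ0$ is block diagonal, $\bar Q_v\succ0$ and $a_e>0$. We set
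$$
\rho_v=\frac{\lambda_{min}(\bar Q_v)}{\lambda_{max}(\bar P)},\qquad \rho_{dos}=\frac{4\max_i\|K_i\|^2}{a_e\lambda_{min}(\bar P)},\qquad \frac1{\tau_\star}=\frac1{\tau_d}+\frac{t_{dos}}{\tau_f}.
$$
We call the MAS *certified* if (4) holds along all solutions and $\sigma<\rho_v$. We call an attack *admissible* if it has Features 1 and 2 and satisfies the resilience condition of [1]:
$$
\frac{\rho_v-\sigma}{\rho_v+\rho_{dos}}<\frac1{\tau_\star}<\frac{\rho_v}{\rho_v+\rho_{dos}}. \tag{5}
$$

Let $\mathcal B(\tau,t)$ be the number of attempts made by all agents in $[\tau,t]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

For a certified MAS with $\|f_i\|\le C\|z_i\|$ and no attack, (2) and (4) give $\|x\|+\|\dot x\|\le C\epsilon$. The inter-event times are then bounded below, as in [1], and $\mathcal B(0,T)=O(T)$. This applies to every example below when the attack is removed.

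**Assumption 1.** One of the following holds.

(a) Each $f_i$ is linear in $z_i$ and independent of $t$.

(b) The trajectory is bounded, and $f_i(z_i,t)=\varphi_i(z_i,\omega(t))$. Here $\varphi_i$ is real analytic, $\varphi_i(0,\cdot)=0$, and $\omega$ is a bounded solution of an autonomous real analytic differential equation on a Euclidean space. ◀

**Theorem 1.** *For the two-layer MAS (1) with ETS (2), the following hold.*

1. *Under Assumption 1, for arbitrary gains and an arbitrary attack,*
$$
\mathcal B(t,t+1)\le C\Lambda(t)^{N-1},\qquad \Lambda(t)=1+\ln\Big(1+\frac{\max_{[t,t+1]}\|x\|}{\epsilon(t)}\Big), \tag{6}
$$
*and hence $\mathcal B(0,T)=O(T^N)$. The constant in (6) does not depend on $t$ or on the attack. It depends on the trajectory only in case (b), through a bound on $\|x\|$.*

2. *For every $N\ge2$ there are a certified MAS of $N$ agents satisfying Assumption 1(a), an initial state, and an admissible attack such that $x\to0$ exponentially and $\mathcal B(0,T)\ge cT^N$ for all large $T$.*

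3. *There are certified MASs of two scalar agents, with Riccati gains and coupling $f_2=b(t)z_2$, together with initial states and admissible attacks, such that $x\to0$ exponentially and, for all large $T$:*
   - *$\mathcal B(0,T)\ge cT^2$, with $b$ a sinusoid;*
   - *$\mathcal B(0,T)\ge e^{cT}$, with $b$ smooth and $b,b',\dots,b^{(r)}$ bounded, for any prescribed integer $r\ge0$.*

The lower bounds count only successful broadcasts. In item 2 the dimension of the agents depends on $N$, and the gains satisfy (4) but not (3). We do not know whether Riccati gains attain the exponent $N$ when $N\ge3$. The proof of (6) also applies to a constant $\epsilon\in(0,1]$, with $C$ independent of $\epsilon$.

**Proof.** Each item is proved in its own part.

### *(Part 1)*

We show that the joint state of any group of agents varies little on a logarithmic scale while the other agents are silent. We then remove agents from the group one at a time.

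***(Subpart 1.1 – A bound on logarithmic length)*** Let $y_0,\dots,y_{d-1}$, $d\ge2$, be Lipschitz $\mathbb R^n$-valued functions on an interval $I$ of length at most one. Suppose that $\inf\|y_0\|>0$ and that, almost everywhere,
$$
\|\dot y_m-y_{m+1}\|\le C_1\|y_0\|\quad(m<d-1),\qquad \|\dot y_{d-1}\|\le C_1\sum_m\|y_m\|. \tag{7}
$$
We claim that, with $C$ depending only on $d,n,C_1$,
$$
\int_I\frac{\|\dot y_0\|}{\|y_0\|}\,dt\le C\Big(1+\ln\frac{\sup_I\|y_0\|}{\inf_I\|y_0\|}\Big). \tag{8}
$$

Any vector $E$ can be written as $(Ey^T/\|y\|^2)y$ when $y\neq0$. Hence (7) says that the stacked vector $y$ solves $\dot y=(\mathsf S+M(t))y$. Here $\mathsf S$ is the block upper shift, and $M$ is bounded, measurable and block lower triangular.

After cutting $I$ into a bounded number of pieces, we may assume that the fundamental matrix $\Phi$, normalized at the left endpoint, is as close to the identity as we wish. Write $\Phi=LU$, with $L$ block unit lower triangular and $U$ block upper triangular. Both factors are close to the identity and have bounded derivatives. Moreover,
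$$
\dot UU^{-1}=L^{-1}(\mathsf S+M)L-L^{-1}\dot L .
$$
The left side is block upper triangular, and the right side is $\mathsf S$ plus a block lower triangular matrix. Therefore $\dot UU^{-1}=\mathsf S+\operatorname{diag}(\dot U_{mm}U_{mm}^{-1})$. Since $L^{-1}y$ is $U$ times a constant vector, the functions $\gamma_m=U_{mm}^{-1}(L^{-1}y)_m$ satisfy
$$
y_0=U_{00}\gamma_0,\qquad \dot\gamma_m=U_{mm}^{-1}U_{m+1,m+1}\gamma_{m+1},\qquad\dot\gamma_{d-1}=0. \tag{9}
$$
We may assume that each matrix $U_{mm}^{-1}U_{m+1,m+1}$ turns vectors by an angle of at most $4^{-d}$.

An *$\alpha$-cone* is a closed circular cone with vertex $0$ and half-angle $\alpha$. Suppose that $\dot\gamma$ stays in an $\alpha$-cone, with $\alpha\le1/2$, on a compact interval. Let $\|\gamma\|$ attain its minimum $\delta$ at $t_0$, and let $\ell(t)$ be the arclength between $t_0$ and $t$. Then
$$
\ell(t)/2\le\|\gamma(t)-\gamma(t_0)\|\le2\|\gamma(t)\|.
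$$
This has two consequences.

(i) We have $\|\gamma\|\ge\max\{\delta,\ell/4\}$. If $\delta>0$, this gives $\int\|\dot\gamma\|/\|\gamma\|\le8+8\ln(\max\|\gamma\|/\delta)$.

(ii) The interval splits into $C(\alpha)$ pieces, on each of which $\gamma$ stays in a $2\alpha$-cone. Indeed, $\gamma(t)-\gamma(t_0)$ lies in the given cone after $t_0$ and in the opposite cone before $t_0$. Where $\ell\ge2\delta/\sin\alpha$, it makes an angle of at most $\alpha$ with $\gamma(t)$. The remaining arc can be cut into at most $\lceil4/\sin^2\alpha\rceil$ arcs of length at most $\delta\sin\alpha$, and each of these lies in an $\alpha$-cone.

The constant $\gamma_{d-1}$ lies in a $4^{-d}$-cone. By (9), (ii) and descending induction, there is a bounded number of pieces on each of which $\dot\gamma_m$ stays in a $\frac12 4^{-m-1}$-cone and $\gamma_m$ stays in a $4^{-m-1}$-cone. Applying (i) to $\gamma_0$ and using $y_0=U_{00}\gamma_0$ proves (8).

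***(Subpart 1.2 – A group of agents)*** Let $S\subseteq\{1,\dots,N\}$. An open interval $I\subseteq[t,t+1]$ has *type $S$* if the agents in $S$ are monitoring throughout $I$ and all other buffers are constant on $I$. Put $Y=((x_i)_{i\in S},\epsilon)$. We claim that
$$
\int_I\frac{\|\dot Y\|}{\|Y\|}\le C\Lambda(t),\qquad\text{and}\qquad \int_I\frac{\|\dot Y\|}{\|Y\|}\le C\ \text{ if }|S|=N. \tag{10}
$$
By (2), $\|\hat v_i\|\le C\|Y\|$ for $i\in S$. If $|S|=N$, then $\|\dot Y\|\le C\|Y\|$, which is the second claim.

For the first claim, consider the extended state $\chi=(x,\omega,\epsilon,(\hat v_j)_{j\notin S})$. It satisfies $\dot\chi=Z(\chi)+O(\|Y\|)$, where $Z$ is the vector field obtained by setting $\hat v_i=0$ for $i\in S$. Regard $y_0=Y$ as a linear function of $\chi$, and let $y_{m+1}$ be the Lie derivative of $y_m$ along $Z$.

In case (a), $\omega$ is absent and $Z$ is linear. By the Cayley–Hamilton theorem there is $d\ge2$ with
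$$
\|y_d\|\le C\sum_{m<d}\|y_m\|. \tag{11}
$$
In case (b), $\chi$ stays in a fixed compact set. The ring of analytic germs at any point is Noetherian. Hence, near that point, some $y_d$ is a combination of $y_0,\dots,y_{d-1}$ with analytic matrix coefficients. Differentiating along $Z$ gives the same property for every larger $d$, so a finite cover yields (11).

In both cases the Jacobians of $y_0,\dots,y_{d-1}$ are bounded, so (7) holds along the trajectory. Since $\|Y\|\ge\epsilon(t+1)$, (8) gives (10).

***(Subpart 1.3 – Counting)*** Let $E_m$ be the largest number of successful broadcasts in an interval of type $S$ with $|S|=m$. Thus $E_0=0$. Fix a small $\eta>0$, and use (10) to cut such an interval into pieces on which $\int\|\dot Y\|/\|Y\|\le\eta$.

On a piece with left endpoint $t_0$, we have $\|Y-Y(t_0)\|\le(e^\eta-1)\|Y(t_0)\|$. Choose $i\in S$ with the largest $\|x_i(t_0)\|$. For small $\eta$, we have $\|(x_i,\epsilon)\|\ge\|Y(t_0)\|/(2\sqrt N)$ on the whole piece. The threshold of agent $i$ is therefore at least $c\|Y(t_0)\|$, while $v_i$ varies by at most $C\eta\|Y(t_0)\|$.

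If $\eta$ is small enough, agent $i$ thus broadcasts at most once on the piece. Removing that instant leaves at most two intervals of type $S\setminus\{i\}$. At most $N$ broadcasts occur at each cut point, so
$$
E_m\le C\Lambda(t)(E_{m-1}+1)\quad(m<N),\qquad E_N\le C(E_{N-1}+1).
$$
Hence every $E_m$ is at most $C\Lambda(t)^{N-1}$.

Each failed attempt is followed by $t_{dos}$ time units in which that agent is silent. So $[t,t+1]$ contains a bounded number of failed attempts and retries. They cut it into intervals that each have a type, which proves (6).

Finally, $\Lambda(t)=O(1+t)$. This is immediate in case (b). In case (a) it follows from $\|\dot x(t)\|\le C\max_{[0,t]}\|x\|$ and Gronwall's inequality. Summing (6) gives $\mathcal B(0,T)=O(T^N)$.

### *(Part 2)*

We construct a pulse that is sampled along a geometric sequence, and a stable filter that turns each sampling interval into a new pulse. We then chain these filters and use the attack to keep the pulses far above $\epsilon$.

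***(Subpart 2.1 – A pulse with geometric sampling)*** Put
$$
q=\tfrac1{16},\qquad \varrho(s)=s(1-s)(1-qs),\qquad p(s)=\varrho(s)(1,s)^T,\qquad D(s)=p(s/q)-p(s).
$$
We have
$$
\frac{D(s)}{s(1-s)}=q^{-1}(1-s/q)(1,s/q)^T-(1-qs)(1,s)^T .
$$
This polynomial has degree two and is nonzero at $s=0$. It has no other real zero, because for $s\ne0$ the two vectors are independent and their coefficients do not vanish together.

Thus $\|p\|\le C\|D\|$ on $\mathbb R$, and we can fix $\kappa\in(0,10^{-4}]$ with $\kappa\|p\|^2\le\|D\|^2$. A nonnegative polynomial in one variable is a sum of two squares. So there is a polynomial $g:\mathbb R\to\mathbb R^2$ of degree at most four with
$$
\kappa(\|p\|^2+\|g\|^2)=\|D\|^2,\qquad g(0)=g(1)=0. \tag{12}
$$

*Sampling claim.* There is $C_0>1$ with the following property. Parametrize an attack-free time interval by $s$ decreasing from $1$ to $0$, and let an agent be monitoring on it. Suppose that, after a common rescaling, its signal $v_i$ is within $\eta$ of $p(s)$ (padded with zeros) and its threshold is within $\eta$ of $\|D(s)\|$. If $(C_0/q)^{K+1}\eta\le1$, then the agent makes at least $K$ broadcasts with $s<1-\eta$, and the first $K$ occur at points $s_k$ with
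$$
|s_k-q^k|\le C_0^k\eta. \tag{13}
$$

To prove this, put $F_k(s)=\|D(s)\|-\|p(q^k)-p(s)\|$ for $k\ge0$, so that $F_k(q^{k+1})=0$. We first show that, uniformly in $k$,
$$
\frac{F_k(s)}{s-q^{k+1}}\ge c\qquad\text{for }(1-c)q^{k+1}\le s\le\min\{q^k,\tfrac12\},\ s\neq q^{k+1}. \tag{14}
$$
As $k\to\infty$, $q^{-k}F_k(q^ku)\to u/q-1$ in $C^1[q/2,1]$. It therefore suffices to check, for each $k$, that $F_k'(q^{k+1})>0$ and that $F_k>0$ to the right of $q^{k+1}$ in this range. Three cases arise:

1. $k=0$. Here $p(1)=0$, and $\|D\|^2-\|p\|^2=\|p(s/q)\|^2-2\varrho(s/q)\varrho(s)(1+s^2/q)$. This is positive on $(q,1)$ and has a simple zero at $q$.

2. $k\ge1$ and $s\le q/3$. Both entries of $p$ have positive derivative on $(0,1/3]$. So $u\mapsto\|p(u)-p(s)\|$ has positive derivative on $(s,1/3]$, which gives both assertions.

3. $k=1$ and $s=qu$ with $1/3\le u\le1$. The distance from $p(u)$ to the line through $0$ and $p(qu)$ gives
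$$
\|D(qu)\|\ge\frac{(1-q)u\,\varrho(u)}{\sqrt{1+q^2}}\ge0.09(1-u).
$$
On the other hand, $\|p(q)-p(qu)\|\le q\sqrt{1+4q^2}\,(1-u)\le0.07(1-u)$. At $u=1$ we have $F_1(q)=\|p(q)\|>0$.

This proves (14).

At $s=1$, monitoring forces $\|\hat v_i\|\le2\eta$, whatever the past. On $[1/2,1]$ we have $\|p(s)\|\le2(1-s)$ and $\|D(s)\|\ge\|p(s/q)\|\ge56(1-s)$. The error there is at most $4(1-s)+3\eta$, so no broadcast occurs on $[1/2,1-\eta]$. The buffer then has norm at most $4\eta$.

From that point to the next broadcast, the threshold minus the error equals $F_0(s)+O(\eta)$. By (14), $s_1=q+O(\eta)$. After the $k$th broadcast, the same difference equals $F_k(s)+O(\eta+|s_k-q^k|)$. The $F_k$ are uniformly Lipschitz, so (14) gives
$$
|s_{k+1}-q^{k+1}|\le C(\eta+|s_k-q^k|),
$$
as long as the right side is below a small multiple of $q^k$. For large $C_0$, this proves the claim by induction.

***(Subpart 2.2 – From samples to new pulses)*** On $0\le t\le1$ we use the variable $\theta=e^{-t}$. A *template* is a vector polynomial $X(\theta,l,h)$ that vanishes at $\theta=l$ and at $\theta=l+h$.

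Let $J$ be a time interval on which $\theta$ decreases from $l+h$ to $l$. The *pulse* $X_J(t)$ equals $X(e^{-t},l,h)$ on $J$ and zero elsewhere. Put $s=(\theta-l)/h$, and let $J_k$, $k\ge0$, be the part of $J$ where $q^{k+1}<s\le q^k$. The *held pulse* $\hat X_J$ equals, on each $J_k$, the value of $X_J$ at $s=q^k$. It is zero outside $J$.

*Filter claim.* Let $X=\sum_{m=0}^dX_m(l,h)\theta^m$ be a template. There are templates $\Pi_1,\dots,\Pi_d$ of the same size as $X$, an integer $n\ge0$, and a nonzero scalar polynomial $a$ with $a(0)=0$, with the following property. For every $J$, the solutions of
$$
\dot w_m=-mw_m+m\hat\Pi_{m,J}
$$
that vanish before $J$ also vanish after $J$, and
$$
\sum_{m=1}^dw_m=h^n\sum_{k\ge1}a(q^k)X_{J_k}. \tag{15}
$$

To prove this, put $R_m(s)=a(s)X_m(l+qhs,(1-q)hs)$, with $a$ still to be chosen. There is a unique polynomial $Q_m(s)$ with $Q_m(0)=0$ and
$$
Q_m(s)-Q_m(s/q)=-(l+hs)^m\big(R_m(s)-R_m(s/q)\big). \tag{16}
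$$
Indeed, the right side vanishes at $s=0$, and we divide its coefficient of $s^j$ by $1-q^{-j}$.

The coefficients of $Q_m$ depend linearly on $a$. They are polynomials in $(l,h)$ whose degrees are bounded independently of $a$. Consider the requirements $a(0)=a(1)=0$ and $Q_m(1)=0$ identically in $(l,h)$, for $1\le m\le d$. They form a fixed finite set of homogeneous linear conditions, so some nonzero polynomial $a$ meets them.

Choose $n\ge\max_m\deg_sQ_m$ and set $\Pi_m=h^nQ_m((\theta-l)/h)$. These are templates. On $J_k$ define
$$
w_m=h^n\big(Q_m(q^k)+R_m(q^k)\theta^m\big).
$$
This solves the filter equation on each $J_k$ and is continuous by (16). It vanishes on $J_0$ and tends to zero at the end of $J$. The difference of the two sides of (15) is continuous, constant on each $J_k$, and zero on $J_0$. It is therefore zero, which proves the claim.

Now define templates $X^N,\dots,X^2$, in this order, by
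$$
X^N=h^4(p(s),g(s)),\qquad X^j=\big(h^4(p(s),g(s)),\ \Pi^j_1,\dots,\Pi^j_{d_j}\big).
$$
Here $\Pi^j_m,a_j,n_j$ come from the filter claim applied to $X^{j+1}$. We call the blocks $\Pi^j_m$ the *payload*.

Each scalar entry receives a *class*. The first four entries of $X^j$ have class $j$. An entry of $\Pi^j_m$ has the class of the corresponding entry of $X^{j+1}$, which is larger than $j$.

Next define ideal signals $Y^j=\sum_J\alpha_JX^j_J$, where $J$ runs over the intervals of *level $j$*. The only interval of level $2$ is $[0,1]$, with $\alpha_J=1$ and weight $\langle J\rangle=0$. Each interval $J$ of level $j$ gives the intervals $J_k$, $k\ge1$, of level $j+1$, with
$$
\alpha_{J_k}=\alpha_Jh_J^{n_j}a_j(q^k),\qquad\langle J_k\rangle=\langle J\rangle+k .
$$
The intervals of one level are disjoint. By induction there is $M$ such that
$$
|\alpha_J|\le Cq^{\langle J\rangle},\qquad\text{and}\qquad|\alpha_J|h_J^4\ge cq^{M\langle J\rangle}\ \text{ whenever }\alpha_J\ne0. \tag{17}
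$$
There is also $k_0$ such that $a_j(q^k)\ne0$ for all $j$ and all $k>k_0$.

***(Subpart 2.3 – The network and the attack)*** We choose $\beta>0$ small and then $\nu>0$ small. Put $\beta_i=\beta+(i-1)\beta^2$ for $1\le i\le N$.

Agent $j\ge2$ has a state $y^j$ with the entries and classes of $X^j$. Its signal $v_j$ is $\beta y^j$ with the two $g$-entries deleted, and $\pi^j_m$ denotes its $m$th payload block.

Agent 1 has a state $\xi\in\mathbb R^N$ and the signal $v_1=-\operatorname{diag}(\beta_i)\xi$. It also carries all the filter states $w^j_m$, $1\le j<N$.

To define $\pi^1_m$, write an entry of $Y^2$ of class $i$ as $\sum_{m=0}^{d_1}X_m\theta^m$. For $m\ge1$, the corresponding entry of $\pi^1_m$ is $b_m\xi_i$, where
$$
b_m=X_m\,(1-\beta_i-e^{-m})/\beta_i. \tag{18}
$$
Hats denote buffered values, so each $\hat\pi^j_m$ is a linear function of $\hat v_j$. The dynamics are
$$
\dot\xi=\hat v_1,\qquad \dot w^j_m=-mw^j_m+\nu m\hat\pi^j_m,\qquad \dot y^{j+1}=-y^{j+1}+\nu\sum_m\big((1-m)w^j_m+\nu m\hat\pi^j_m\big). \tag{19}
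$$
We start with every $\xi_i=1$ and all other states zero. Then $y^{j+1}=\nu\sum_mw^j_m$ at all times.

This network has the form (1). Take $f_j=z_j=x_1$ for $j\ge2$ and $f_1=0$. Place the signals $v_j$ in disjoint coordinate blocks of $\mathbb R^{n_u}$, and take $\mathcal H_c=(N+1)I-\mathbf 1\mathbf 1^T$. Every agent can then read every $\hat v_j$ from its input. To make the state dimensions equal, add decoupled coordinates with dynamics $\dot x=-x$ and zero initial value.

The ETS parameters are
$$
t_{dos}=1,\quad\sigma=1.894\beta,\quad\sqrt{\kappa_{1i}}=e^{-7}\beta^2,\quad\sqrt{\kappa_{21}}=\frac{\beta^2}{1-\beta},\quad\kappa_{2j}=\kappa\beta^2\ \ (j\ge2).
$$
Let $\zeta$ collect all states other than $\xi$. For $\bar V=\|x\|^2$, (19) gives
$$
\dot{\bar V}\le-2\beta\|\xi\|^2+2\|\xi\|\|e_v\|-2\|\zeta\|^2+C\nu(\|x\|^2+\|e_v\|^2).
$$
Use $2\|\xi\|\|e_v\|\le0.1005\beta\|\xi\|^2+\|e_v\|^2/(0.1005\beta)$ and $\kappa_2\le10^{-4}\beta^2$. For small $\nu$, (4) then holds with $\bar P=I$, $a_e=0.1\beta$ and $\bar Q_v=1.898\beta I$. So the MAS is certified, with $\rho_v=1.898\beta$ and $\rho_{dos}=40\beta_N^2/\beta$.

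The attack consists of the intervals
$$
\big[(115n+110)/\beta,\ (115n+115)/\beta\big),\qquad n\ge0,
$$
except those with $2^m\le n\le1.01\cdot2^m$ for some $m\ge10$. Among the first $n_0$ indices, at most $0.022n_0$ are omitted.

Features 1 and 2 hold with $\tau_f=115/\beta$ and $\tau_d=23$. As $\beta\to0$, the three terms of (5) tend to
$$
0.004/41.898,\qquad1/23,\qquad1.898/41.898,
$$
which are strictly increasing. So the attack is admissible for small $\beta$. Note that the *quiet stretches* $[T,1.01T]$, with $T=115\cdot2^m/\beta$ and $m\ge10$, are attack-free.

***(Subpart 2.4 – The state falls behind the clock)*** Let $t_0=0<t_1<\cdots$ be the successful broadcast times of agent 1. Over a holding interval of length $\Delta$, the state $\xi_i$ is multiplied by $1-\beta_i\Delta$. Put $\Delta_0=1+2\sqrt{N+1}$. We show by induction that each holding interval is of one of two kinds:

- it is attack-free and has length at most $\Delta_0$;
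- it contains one whole attack and has length between $5/\beta$ and $5/\beta+\Delta_0+1$.

Assume this up to $t_n$. As $\beta\to0$, the multipliers of the two kinds are $e^{-\beta\Delta(1+o(1))}$ and $-4+o(1)$. If $n'$ attacks precede $t_n$, then
$$
\ln|\xi_i(t_n)|=-\beta t_n(1+o(1))+n'(5+\ln4),\qquad 0.978\Big(\frac{\beta t_n}{115}-1\Big)\le n'\le\frac{\beta t_n}{115}.
$$
The quantity $\ln|\xi_{i+1}/\xi_i|$ decreases by at least $\beta^2\Delta$ over an interval of the first kind. It increases by at most $\beta^2\Delta/4$ over one of the second kind, and those intervals fill at most $1/20$ of $[0,t_n]$. For small $\beta$ we obtain
$$
e^{-7}e^{-0.946\beta t_n}\le|\xi_i(t_n)|\le e^{-0.94\beta t_n},\qquad |\xi_{i+1}(t_n)|\le e^{-\beta^2t_n/2}|\xi_i(t_n)|. \tag{20}
$$
The multipliers also give
$$
|\hat\xi_i(\tau)|\le2e^{2\beta(t-\tau)}|\hat\xi_i(t)|\qquad(\tau\le t<t_{n+1}). \tag{21}
$$
Recall that $\epsilon=e^{-0.947\beta t}$.

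We next bound $\zeta$ on $[0,t_{n+1})$. All filter poles are at most $-1$. So (20) and (21) give $\|w^1_m\|,\|y^2\|\le C\nu|\hat\xi_2|$.

Suppose that $\|y^j\|\le C|\hat\xi_2|$. An agent waits for at most $5/\beta+1$ time units. Hence $\|\hat v_j(t)\|\le C(\|y^j(\tau)\|+\epsilon(\tau))$ for some $\tau\in[t-5/\beta-1,t]$. By (20) and (21), $\|\hat v_j\|\le C|\hat\xi_2|$, and therefore $\|w^j_m\|,\|y^{j+1}\|\le C\nu|\hat\xi_2|$. These constants do not depend on $n$ or on $\nu\le1$. For small $\nu$ we conclude that
$$
\|\zeta(t)\|\le|\hat\xi_2(t)|. \tag{22}
$$

On the current holding interval, as long as $t-t_n\le\Delta_0$, we therefore have $\|x_1\|\le\sqrt{N+1}\,|\hat\xi_1|$. The threshold of agent 1 is then at most $\beta^2\Delta_0|\hat\xi_1|$, and its error is at least $\beta^2(t-t_n)|\hat\xi_1|$. So it makes an attempt within time $\Delta_0$.

If that attempt succeeds, the interval is of the first kind, because attacks last longer than $\Delta_0$. If it fails, the interval is of the second kind. This closes the induction. Thus (20)–(22) hold for all time, and $x\to0$ exponentially.

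***(Subpart 2.5 – Nested cascades)*** Consider a quiet stretch $[T,1.01T]$ with $T$ large. All agents are monitoring on it after time $T+1$. We call a quantity *negligible* if it is $O(e^{-cT})$, uniformly over the times considered.

By (20) and (22), the ratios $\epsilon/\hat\xi_i$, $\hat\xi_{i+1}/\hat\xi_i$ and $\|\zeta\|/\hat\xi_1$ are negligible. The length $\Delta$ of a holding interval of agent 1 therefore satisfies
$$
\beta^2\Delta=\frac{\beta^2}{1-\beta}(1-\beta\Delta)+\text{negligible},
$$
so $\Delta-1$ is negligible.

Let $t_*$ be the first broadcast of agent 1 after $T$. We call the intervals $[t_*+n,t_*+n+1)$ *periods*. On each period we use the local time in $\theta$ and in $Y^j$, and we put $\bar\xi_i=\xi_i(t_*)(1-\beta_i)^n$. There are $O(T)$ periods, so the integral of $|\hat\xi_i/\bar\xi_i-1|$ over each of them is negligible.

Put $\delta=1/(200N)$ and assume $\beta<\delta/2$. We prove the following for $j=2,\dots,N$:

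> $(S_j)$ On the periods contained in $[(1+j\delta)T,1.01T]$, every entry of class $i$ satisfies $y^j=\nu^{2j-2}\,\bar\xi_i\,(Y^j+\text{negligible})$.

We use one observation about the filters. Consider two bounded solutions of a filter with pole $-m\le-1$. Suppose that, from some time on, their inputs differ on each period by a negligible multiple of $|\bar\xi_i|$ in $L^1$. Then, from $\delta T/2$ time units later, the solutions differ by a negligible multiple of $|\bar\xi_i|$. This follows from variation of constants, because $\bar\xi_i$ decays at a rate below $2\beta$ and $|\bar\xi_i|\ge ce^{-\beta T}$.

For $(S_2)$, replace $\hat\xi_i$ by $\bar\xi_i$ in the input of $w^1_m$. By (18), the function $\nu\bar\xi_i(b_m+X_m\theta^m)$ is continuous across periods, and it solves the resulting equation. The sum over $m$ equals $\nu\bar\xi_i(Y^2+\text{constant})$. The constant is zero, because the sum is continuous, $Y^2$ vanishes at the ends of a period, and $\bar\xi_i$ jumps there. The observation now gives $(S_2)$.

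Assume $(S_j)$. Let $K=\lfloor c_jT\rfloor$, and call an interval $J$ of level $j$ *good* if $\alpha_J\ne0$ and $\langle J\rangle\le K$. On a good interval, divide the signal of agent $j$ by $\beta\nu^{2j-2}\bar\xi_j\alpha_Jh_J^4$, and divide its threshold by the absolute value of that number.

The payload has classes larger than $j$, so it is negligible relative to $\bar\xi_j$, and so is $\epsilon$. By (12), (17) and $(S_j)$, the rescaled signal and threshold are within
$$
\eta=Cq^{-MK}e^{-cT}
$$
of $p(s)$ and $\|D(s)\|$. Choose $c_j>0$ so small that $(C_0/q)^{K+1}\eta$ is negligible. By the sampling claim, agent $j$ makes $K$ consecutive broadcasts satisfying (13) on every good interval.

For $j<N$, we compare the buffered payload with $\sum_J\alpha_J\hat\Pi^j_{m,J}$, after dividing each entry of class $i$ by $\nu^{2j-2}\bar\xi_i$. By (17), the ideal payload on $J$ is a polynomial in $s$ of bounded degree, with coefficients $O(q^{\langle J\rangle})$, that vanishes at $s=0$ and $s=1$. Every period contains a broadcast. So, after we discard the first period, the buffer always dates from the current or the previous period, and both compared signals are bounded.

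Each period splits into three sets of times:

1. Times between $s_k$ and $q^k$, for $1\le k\le K$, on a good interval. There are at most $K^N$ good intervals, so this set has negligible measure by (13).

2. The remaining times in $J_k$, with $J$ good and $1\le k<K$. The buffer was filled at $s_k$, and the ideal value is taken at $q^k$. The difference is negligible by (13) and $(S_j)$.

3. All other times. The ideal held value is $O(q^K)$. The last broadcast occurred outside the good intervals, or on one of them with $s\ge1-\eta$ or $s\le2q^K$. In each case the ideal payload at that instant was $O(q^K+\eta)$. By $(S_j)$, the buffered value is negligible too.

The two inputs therefore differ negligibly in $L^1$ on each period. By (15), the ideal input produces filter states that vanish outside the intervals of level $j$ and sum to $\nu^{2j-1}\bar\xi_iY^{j+1}$. The observation gives $(S_{j+1})$.

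Finally, an interval of level $N$ is specified by $N-2$ indices. It is good if all of them lie in $(k_0,K/N]$. So each period has at least $cK^{N-2}$ good intervals, and agent $N$ broadcasts at least $K$ times on each. Statement $(S_N)$ covers at least $cT$ periods, so the stretch contains at least $cT^N$ broadcasts.

The starting times of consecutive quiet stretches have ratio two. Hence $\mathcal B(0,T)\ge cT^N$ for every large $T$.

### *(Part 3)*

Take $\mathcal H_c=I$, $K_1=K_2=-\beta$, $x(0)=(1,0)$ and
$$
\dot x_1=u_1,\qquad\dot x_2=-x_2+u_2+\nu b(t)x_1 .
$$
These gains satisfy (3) with $P_i=1$, $W_{vi}=1/\beta$, $W_{x1}=\beta$ and $W_{x2}=2+\beta$. We use the ETS parameters and the attack of Subpart 2.3. Put
$$
b=\dot\psi+\psi,\qquad\psi=e^{-\gamma t}\sin\vartheta(t).
$$
In the first example, $\gamma=0$ and $\vartheta=t$. In the second, $\gamma=\beta/2000$ and $\vartheta=e^{\gamma t/(r+1)}$, so that $b,\dots,b^{(r)}$ are bounded.

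For small $\nu$, Young's inequality gives (4) with the same $\bar P,\bar Q_v,a_e$ as before. So the MAS is certified and the attack is admissible. Subpart 2.4 applies to $x_1=\xi_1$, with no other states in agent 1.

Since $|\hat v_2(t)|\le\beta\max_{[0,t]}|x_2|$ and $\beta<1$, the state $x_2$ is bounded. Moreover, $|\hat v_2(t)|$ is at most the maximum of $2\beta|x_2|+\epsilon$ over the preceding $5/\beta+1$ time units. As $2\beta<1$, comparison with $Ce^{-ct}$ for small $c$ shows that $x_2\to0$ exponentially.

Now put $\tilde x=x_2-\nu\psi x_1$ and $G=\nu e^{-\gamma t}|x_1|$. Then
$$
\dot{\tilde x}=-\tilde x+\hat v_2-\nu\psi\dot x_1 .
$$
On a quiet stretch, after time $T+1$, we have $|\dot x_1|\le2\beta|x_1|$ and $|\hat v_2|\le2\beta|x_2|+\epsilon$. By (20), $\epsilon/G$ is negligible. Consequently, almost everywhere,
$$
\frac{d}{dt}\frac{|\tilde x|}{G}\le-(1-5\beta)\frac{|\tilde x|}{G}+5\beta .
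$$
The initial ratio is at most $Ce^{\beta T}$. For small $\beta$ and large $T$, it follows that $|\tilde x|\le G/4$ on $[1.005T,1.01T]$.

Consider an interval in this range between two consecutive extrema of $\sin\vartheta$. Its length is at most $\pi$. At its endpoints $x_2$ has opposite signs and $|x_2|\ge3G/4$, so $x_2$ vanishes inside it.

The threshold of agent 2 is at most $\epsilon+0.01\beta|x_2|$. So for any two times $\tau,t$ in this interval with no broadcast between them,
$$
0.99\beta|x_2(t)|\le1.01\beta|x_2(\tau)|+\epsilon(t)+\epsilon(\tau).
$$
Thus $\epsilon+|x_2|$ changes by at most a constant factor between consecutive broadcasts. From the zero of $x_2$ to the right endpoint, it grows by a factor of at least $e^{cT}$. The interval therefore contains at least $cT$ broadcasts.

The number of such intervals is at least $cT$ in the first example and at least $ce^{\gamma T/(r+1)}$ in the second. As in Part 2, both lower bounds extend to every large $T$. ∎
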